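\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cost}{\mathbf{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asmp}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newtheorem{exm}{Example}

\begin{document}

\title{Dirichlet couplings and the condensation of optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Schr\"odinger's problem with a Dirichlet process in place of independent particles. Two samples of size $N$ are joined by a random doubly stochastic matrix, made of gamma variables of shape $\alpha\le 1$ that are tilted by a transport cost and conditioned on their row and column sums. As $\alpha\downarrow 1/N$ this becomes the particle system of Pal and Wong, and for $\alpha=1$ it is the Gibbs measure on the Birkhoff polytope. We prove that the system undergoes a Bose--Einstein condensation. Whenever $N\alpha\to\infty$, the random coupling converges to the minimizer of the cost plus $\varepsilon$ times the reversed relative entropy. For all absolutely continuous marginals with compact support, the limit has a density in dimensions one and two. From dimension three on there is a phase transition: at small but positive noise $\varepsilon$, a positive fraction of the mass lies exactly on the graph of a Monge map. In the finite system this mass is carried by entries of order one. The results cover the Dirichlet and the quadratic costs. For normalized i.i.d.\ vectors on simplices of growing dimension we find the limiting transport cost, an explicit critical noise $\varepsilon_c$, and the condensed fraction $(1-\varepsilon/\varepsilon_c)_+$.
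\end{abstract}

\section{Introduction}

Write $\Delta_n$ for the set of probability vectors in $\rr^n$ with positive entries. The Dirichlet transport of Pal and Wong \cite{PW} is the Monge--Kantorovich problem on $\Delta_n$ with cost
\begin{equation}\label{eq:cost}
c(p,q)=\log\Big(\frac1n\sum_{i=1}^n\frac{q_i}{p_i}\Big)-\frac1n\sum_{i=1}^n\log\frac{q_i}{p_i}.
\end{equation}
They recover its solution from a particle system. Take $N$ samples from each of two distributions $P_0$ and $P_1$, let $c_{ij}$ be the costs between the samples, and draw a permutation $\sigma$ with probability proportional to $\exp(-\lambda\sum_i c_{i\sigma(i)})$. If $\lambda$ grows suitably with $N$, the resulting coupling tends to the Monge solution. If $\lambda$ is fixed, it tends to the Schr\"odinger bridge \cite{HLP,L}, which has a density with respect to $P:=P_0\otimes P_1$. So the Monge map appears only when the noise is gone.

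Two different entropies occur in \cite{PW}. Independent particles lead to $H(\,\cdot\mid P)$. The Lagrangian of the Dirichlet transport has the reference measure in the other slot. This reversed entropy is the rate function of the Dirichlet process \cite{LS} and the Hamiltonian of the entropic measure of von Renesse and Sturm \cite{vRS}. Pal and Wong draw attention to this coincidence and ask for a study of the infinite-dimensional functional. Here we ask what becomes of Schr\"odinger's problem when the coupling itself is a Dirichlet process.

To this end we let each particle divide its mass. The permutation is replaced by a doubly stochastic matrix $W$ with density proportional to
\begin{equation}\label{eq:ensemble}
\prod_{i,j}W_{ij}^{\alpha-1}\,\exp\Big(-\lambda\sum_{i,j}c_{ij}W_{ij}\Big).
\end{equation}
For $\lambda=0$ this is a Dirichlet process on the $N^2$ pairs of sample points, conditioned on both marginals. The density is integrable exactly when $\alpha>1/N$, and as $\alpha\downarrow1/N$ we get back the random permutation above (Proposition \ref{prop:endpoint}). Put $a=N\alpha$ and $\lambda=a/\varepsilon$. We show that as soon as $a\to\infty$, however slowly, the random coupling converges to the solution $R_\varepsilon$ of
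\begin{equation}\label{eq:var}
\min_{R\in\Pi(P_0,P_1)}\ \int c\,dR+\varepsilon H(P\mid R),
\end{equation}
where $\Pi(P_0,P_1)$ is the set of couplings.

This solution is very unlike the Schr\"odinger bridge. It has the form
\[
R_\varepsilon=\frac{\varepsilon}{c-\varphi-\psi}\,P+S_\varepsilon,
\]
where the singular measure $S_\varepsilon$, which we call the \emph{condensate}, is an exact Monge solution between its own marginals. In Theorem \ref{thm:dimension} we prove that the condensate always vanishes if the dimension $d=n-1$ is at most two. If $d\ge3$, it vanishes for large $\varepsilon$ and carries almost all the mass for small $\varepsilon$. No regularity of the marginals or of the optimal map is needed. The mechanism is that of the ideal Bose gas. The denominator vanishes quadratically along a set of codimension $d$, and $|z|^{-2}$ is locally integrable exactly when $d\ge3$. The first term can then hold only a mass of order $\varepsilon$.

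Duality for problems such as \eqref{eq:var} is due to Terj\'ek and Gonz\'alez-S\'anchez \cite{TG}. They found the form of the solution and showed that a singular part, if there is one, is cyclically monotone. They also gave a condition that excludes it, which holds for Lebesgue measure on an interval. For finitely many moment constraints it has long been known that the reversed (Burg) entropy can produce singular parts in dimension three; see Borwein and Lewis \cite{BL}. Gibbs measures on transport polytopes were proposed in the physics literature by Koehl, Delarue and Orland \cite{KDO}. For a related ensemble with random edge costs, Piombo et al.\ \cite{PBMP} report a smooth crossover from dense to sparse plans. For geometric costs in dimension at least three we find a true transition.

Our main result, Theorem \ref{thm:main}, describes the transition in the finite system. Asymptotically the mass of $W$ lives on exactly two scales. Entries of order $1/a$ build the absolutely continuous part of $R_\varepsilon$, entries of order one build the condensate, and the sizes in between carry nothing. The proof compares $W$ with a matrix of independent entries. This idea comes from the work of Barvinok and Hartigan \cite{B,BH} and of Chatterjee, Diaconis and Sly \cite{CDS}. It was developed into a transference principle by Lyu and Mukherjee \cite{LM}, and applied to Poisson tables and entropic transport by Duan, Lyu and Powell \cite{DLPo}. A different phase transition for contingency tables, caused by unequal margins, was proved by Dittmer, Lyu and Pak \cite{DLP}.

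We need a new comparison for three reasons. The expected entries are not of comparable size. The gamma densities with $\alpha<1$ are neither bounded nor log-concave. And a loss of $e^{O(N\log N)}$ is too large when $a$ grows slowly. Theorem \ref{thm:compare} loses only $e^{O(N\log a)}$, which is what the separation of scales requires. It is obtained by counting nearly optimal vertices of a transport polytope.

In Section \ref{sec:highdim} we let $n\to\infty$ and take as marginals the laws of normalized i.i.d.\ vectors, a model left open in \cite[Section 5]{PW}. When the coordinates have bounded densities with compact support in $(0,\infty)$, Theorem \ref{thm:highdim} gives the limit of the transport cost. It also shows that the transition becomes sharp, with an explicit critical point and condensed fraction.

Thus the reversed entropy does something that the usual one cannot: it produces Monge maps at a positive level of noise. We leave two questions open. One is the limit of \eqref{eq:ensemble} for fixed $a>1$. The other is whether, in a fixed dimension, the values of $\varepsilon$ with a condensate always form an interval.

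\section{The variational problem}

This section solves \eqref{eq:var}. Lemmas \ref{lem:cover} and \ref{lem:center} and Proposition \ref{prop:solution} are proved in the Appendix.

\subsection{The cost function}

In the coordinates $x_i=\log(p_i/p_n)$ and $y_i=\log(q_i/q_n)$, $1\le i\le d=n-1$, the cost \eqref{eq:cost} equals $h(y-x)$, where
\[
h(z)=\log\frac{1+\sum_ie^{z_i}}{n}-\frac1n\sum_iz_i .
\]
We work under the following assumption, which covers the quadratic cost as well.

\begin{asmp}
We have $c(x,y)=h(y-x)$ on $\rr^d\times\rr^d$, where $h$ is $C^2$ with positive definite Hessian. The probability measures $P_0$ and $P_1$ are absolutely continuous, and their supports $\X$ and $\Y$ lie in a compact cube $Q$.
\end{asmp}

We write $\omega$ for the oscillation of $c$ on $\X\times\Y$ and $\cost(P_0,P_1)$ for the optimal transport cost. The next lemma is a form of Minty's argument, as used by McCann, Pass and Warren \cite{MPW} and by Carlier, Pegon and Tamanini \cite{CPT}.

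\begin{lemma}\label{lem:cover}
Let $A,B\subset Q$, and suppose that $D(x,y)=c(x,y)-\varphi(x)-\psi(y)$ is nonnegative on $A\times B$. For $0<\rho\le\sqrt\tau\le1$, the set $\{D\le\tau\}$ meets at most $C\tau^{d/2}\rho^{-2d}$ cubes of a grid of mesh $\rho$ in $\rr^{2d}$. In particular its outer Lebesgue measure is at most $C\tau^{d/2}$. The constant $C$ depends only on $h$ and $Q$.
\end{lemma}

\subsection{Solution via potentials}

If $R=\rho P+S$ is the Lebesgue decomposition of $R$ with respect to $P$, then $H(P\mid R)=-\int\log\rho\,dP$. Apart from the statements about the transport map, the following proposition is essentially \cite[Theorem 3]{TG}. We give a direct proof because it also yields the approximation in Lemma \ref{lem:center}.

\begin{prop}\label{prop:solution}
For each $\varepsilon>0$, problem \eqref{eq:var} has a unique solution $R_\varepsilon$. There are continuous functions $\varphi,\psi$ such that $D=c-\varphi-\psi\ge0$ on $\X\times\Y$ and
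\begin{equation}\label{eq:form}
R_\varepsilon=\frac{\varepsilon}{D}\,P+S_\varepsilon,\qquad S_\varepsilon\ge 0,\qquad S_\varepsilon\{D>0\}=0=P\{D=0\}.
\end{equation}
Conversely, any coupling of this form equals $R_\varepsilon$. Moreover:
\begin{itemize}
\item[(i)] $S_\varepsilon$ is the unique optimal coupling of its own marginals, and it is induced by a map.
\item[(ii)] $|D-\varepsilon|\le3\omega$. Also $|\varphi(x)-\varphi(x')|\le\max_{y\in\Y}|c(x,y)-c(x',y)|$, and likewise for $\psi$.
\end{itemize}
\end{prop}

\begin{defn}[Condensed fraction]
We denote the total mass of $S_\varepsilon$ by $s(\varepsilon)$.
\end{defn}

Since $\int D\,dR_\varepsilon=\varepsilon$ and $\varphi+\psi\le c$, we have
\begin{equation}\label{eq:gap}
\int c\,dR_\varepsilon=\int\varphi\,dP_0+\int\psi\,dP_1+\varepsilon\le\cost(P_0,P_1)+\varepsilon .
\end{equation}
Hence $R_\varepsilon$ tends to the Monge coupling of $(P_0,P_1)$ as $\varepsilon\to0$.

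We also need the discrete version of \eqref{eq:var}. Let $\B_N$ be the polytope of $N\times N$ doubly stochastic matrices. Given $x_1,\dots,x_N\in\X$ and $y_1,\dots,y_N\in\Y$, put $c_{ij}=c(x_i,y_j)$. Let $\overline W$ be the minimizer over $\B_N$ of $\sum c_{ij}W_{ij}-\frac\varepsilon N\sum\log W_{ij}$.

\begin{lemma}\label{lem:center}
There are numbers $\varphi_i,\psi_j$ such that
\[
\overline W_{ij}=\frac{\varepsilon}{ND_{ij}},\qquad D_{ij}=c_{ij}-\varphi_i-\psi_j>0,\qquad |D_{ij}-\varepsilon|\le3\omega .
\]
They satisfy $|\varphi_i-\varphi_{i'}|\le\max_j|c_{ij}-c_{i'j}|$, and likewise for $\psi$. If the $x_i$ and $y_j$ are i.i.d.\ samples from $P_0$ and $P_1$, then almost surely $\max_{i,j}|D_{ij}-D(x_i,y_j)|\to0$ and $\frac1N\sum\overline W_{ij}\delta_{(x_i,y_j)}\to R_\varepsilon$ weakly.
\end{lemma}

\subsection{The role of the dimension}

\begin{thm}\label{thm:dimension}
\begin{itemize}
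\item[(i)] If $d\le2$, then $s(\varepsilon)=0$ for every $\varepsilon>0$.
\item[(ii)] If $d\ge3$, then $s(\varepsilon)=0$ for $\varepsilon>3\omega$, and $s(\varepsilon)\to1$ as $\varepsilon\to0$. If both densities are bounded by $K$, then $s(\varepsilon)\ge1-CK^2\varepsilon$, where $C$ depends only on $h$ and $Q$.
\end{itemize}
\end{thm}

\begin{proof}
(i) The function $\chi(y)=\min_{x\in\X}(c(x,y)-\varphi(x))$ is locally semiconcave on $\rr^d$. By Alexandrov's theorem it has a second order expansion almost everywhere. Let $E=\{y\in\Y:\psi(y)=\chi(y)\}$, and let $g$ be the density of the restriction of $P_1$ to $E$. If $D(x,y)=0$ then $y\in E$. So the marginals of $S_\varepsilon$ are dominated by $P_0$ and $g\,dy$.

Suppose that $S_\varepsilon\ne0$. Then we can find $(x,y_0)$ with $D(x,y_0)=0$ such that $\chi$ has a second order expansion at $y_0$, $y_0$ is a Lebesgue point of $g$ with $g(y_0)>0$, and
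\begin{equation}\label{eq:row}
\int\frac{\varepsilon}{D(x,y)}\,dP_1(y)\le1 .
\end{equation}
Indeed, \eqref{eq:row} holds for $P_0$-a.e.\ $x$ because the first marginal of $R_\varepsilon$ is $P_0$. The function $y\mapsto c(x,y)-\varphi(x)-\chi(y)$ is nonnegative on $\rr^d$ and vanishes at $y_0$, so it is $O(|y-y_0|^2)$ near $y_0$. On $E$ it equals $D(x,y)$. Thus \eqref{eq:row} implies that $g(y)|y-y_0|^{-2}$ is integrable near $y_0$. This is impossible for $d\le2$, since the integral of $g$ over the ball of radius $\rho$ about $y_0$ is of order $\rho^d$.

(ii) If $\varepsilon>3\omega$, then $D>0$ by Proposition \ref{prop:solution}(ii). For any $\varepsilon$, Lemma \ref{lem:cover} and $d\ge3$ give
\[
\iint_{\X\times\Y}\frac{dx\,dy}{D}=\int_0^\infty\mathrm{Leb}\{D<\tau\}\,\frac{d\tau}{\tau^2}\le C .
\]
Let $A_K$ and $B_K$ be the sets where the densities of $P_0$ and $P_1$ exceed $K$. The marginals of $(\varepsilon/D)P$ are dominated by $P_0$ and $P_1$, so
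\[
1-s(\varepsilon)\le P_0(A_K)+P_1(B_K)+CK^2\varepsilon .
\]
Both remaining claims follow.
\end{proof}

\begin{exm}
Let $c(x,y)=|x-y|^2$ and $d\ge3$, and let $P_0=P_1$ have a bounded density. The function $U(x)=\int|x-y|^{-2}dP_1(y)$ is bounded. For $\varepsilon\le1/\sup U$, the converse statement in Proposition \ref{prop:solution} shows that
\[
R_\varepsilon=\varepsilon|x-y|^{-2}P+(\mathrm{id},\mathrm{id})_\#\big((1-\varepsilon U)P_0\big).
\]
Here the condensate follows the Monge map of the original problem.
\end{exm}

\section{Schr\"odinger problem with divisible particles}

\subsection{The particle system}

Let $x_1,x_2,\dots$ and $y_1,y_2,\dots$ be independent i.i.d.\ samples from $P_0$ and $P_1$. On $\B_N$ let $dW$ be Lebesgue measure in the coordinates $(W_{ij})_{i,j<N}$.

\begin{defn}[Dirichlet coupling]
Let $1/N<\alpha\le1$ and $\lambda\ge0$. Given the samples, draw $W\in\B_N$ with density proportional to \eqref{eq:ensemble}. The Dirichlet coupling of the two samples is
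\[
M_N=\frac1N\sum_{i,j}W_{ij}\,\delta_{(x_i,y_j)} .
\]
For $\ell>0$, we write $M_N^{>\ell}$ and $M_N^{\le\ell}$ for the parts of this sum with $W_{ij}>\ell$ and $W_{ij}\le\ell$.
\end{defn}

The system of \cite[Section 3.2]{PW} is the endpoint of this family. The next proposition is proved in the Appendix.

\begin{prop}\label{prop:endpoint}
Fix $N\ge2$, $\lambda$ and the samples, and let $0<\alpha\le 1$. The function \eqref{eq:ensemble} is integrable on $\B_N$ if and only if $\alpha>1/N$. As $\alpha\downarrow1/N$, $W$ converges in law to the matrix of a random permutation $\sigma$ with probabilities proportional to $\exp(-\lambda\sum_ic_{i\sigma(i)})$.
\end{prop}

\subsection{Statement of main result}

\begin{thm}\label{thm:main}
Fix $\varepsilon>0$. Let $\alpha_N\le1$ be such that $a_N:=N\alpha_N\to\infty$, and let $\lambda_N=a_N/\varepsilon$. Then $M_N\to R_\varepsilon$ weakly in probability. Moreover, for every sequence $\ell_N$ with $\ell_N\to0$ and $a_N\ell_N\to\infty$,
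\[
M_N^{\le\ell_N}\to\frac{\varepsilon}{D}\,P\qquad\text{and}\qquad M_N^{>\ell_N}\to S_\varepsilon
\]
weakly in probability.
\end{thm}

\begin{rmk}
The sequence $\ell_N$ may tend to zero arbitrarily slowly. So all but an arbitrarily small part of the condensate is carried by entries that are bounded away from zero, and there are only $O(N)$ of those. At the other extreme, $a_N\ell_N$ may diverge arbitrarily slowly, so the remaining mass is carried by entries of size $O(1/a_N)$. If $a_N$ stays bounded, the two scales coincide.
\end{rmk}

\subsection{Comparison with independent gamma variables}

In this subsection the points $x_i\in\X$ and $y_j\in\Y$ are fixed and arbitrary. We assume that $\alpha\le1$, $a=N\alpha\ge8$ and $\lambda=a/\varepsilon$. Constants depend only on $h$, $Q$ and $\varepsilon$.

We regard a pair $e=(i,j)$ as an edge of the complete bipartite graph, and set
\begin{equation}\label{eq:rates}
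r_e=\lambda D_e=\alpha/\overline W_e .
\end{equation}
By Lemma \ref{lem:center} we have $0<r_e\le C_0a$, and $r_{ij}$ is a $Ca$-Lipschitz function of $(x_i,y_j)$. Also $\ip r{\overline W}=aN$. Let $X$ have independent gamma entries with shape $\alpha$, rates $r_e$ and densities $g_e$, so that $\E X=\overline W$. Since $\ip rW-\lambda\ip cW$ is constant on $\B_N$, the density of $W$ is
\[
\frac1{Z}\prod_eg_e(W_e),\qquad Z=\int_{\B_N}\prod_eg_e(W_e)\,dW .
\]
Put $k=2N-1$, $\alpha''=2k/N^2\le4/N$ and $\alpha'=\alpha-\alpha''$. Let $X'$ have independent gamma entries with shape $\alpha'$ and rates $r_e$.

\begin{thm}\label{thm:compare}
One can couple $W$ with a random matrix $W'$ such that $0\le W'\le W$ entrywise, $\E\sum_e(W_e-W'_e)\le4N/a$, and for all Borel sets $A$,
\[
\PP(W'\in A)\le a^{CN}\,\PP(X'\in A).
\]
\end{thm}

The main task is to bound $Z$ from below. For a matrix $Y$, let $m(Y)\in\rr^k$ list its $N$ row sums and its first $N-1$ column sums. A vector $b\in\rr^k$ determines the last column sum, and we call all $2N$ numbers the \emph{margins} of $b$. Thus $\B_N=\{Y\ge0:m(Y)=\one\}$. For $w=(u_1,\dots,u_N,v_1,\dots,v_{N-1})$ we set $v_N=0$ and $w_{ij}=u_i+v_j$, so that $\ip w{m(Y)}=\sum_ew_eY_e$.

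For each spanning tree $T$ of the graph and each $b$, there is a unique real matrix $Y^T(b)$ supported on $T$ with $m(Y^T(b))=b$. It is found by removing leaves one at a time, so it depends on $b$ with integer coefficients. Consequently the maps $Y\mapsto((Y_e)_{e\notin T},m(Y))$ and $w\mapsto(w_e)_{e\in T}$ have determinant $\pm1$. In particular, $dW$ is Lebesgue measure in the coordinates $(W_e)_{e\notin T}$ for every $T$. Define
\[
\Theta(b)=\sum_{T:\,Y^T(b)\ge0}e^{-\ip r{Y^T(b)}},\qquad V(b)=\min\{\ip rY:Y\ge0,\ m(Y)=b\},
\]
where $V(b)=\infty$ if some margin is negative. The sum $\Theta$ runs over the vertices of a transport polytope. It plays the part of the sum over permutations in \cite{PW}.

\begin{lemma}\label{lem:trees}
If all margins of $b$ lie in $[1/a,1]$, then $\Theta(b)\ge N^{2N}a^{-CN}e^{-V(b)}$.
\end{lemma}

\begin{proof}
The minimum $V(b)$ is attained at a vertex $Y$, which is supported on a spanning tree. So $\Theta(b)\ge e^{-V(b)}$, and this is enough if $N\le a^{4d+1}$. Assume now that $N>a^{4d+1}$.

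Divide $Q$ into $L\le Ca^d$ cubes of side at most $1/a$. On a pair $(A,B)$ of such cubes, $r$ varies by at most $C$. Let $Y(A,B)$ be the mass that $Y$ sends from $A$ to $B$. Give each row with $x_i\in A$ a label of the form $(A,B)$, in such a way that the margins of the rows labelled $(A,B)$ add up to within $1$ of $Y(A,B)$. This is done by lining up the rows of $A$ and cutting the line near the partial sums of $Y(A,\cdot)$. Label the columns in the same manner.

Fix an order of the $L^2$ labels. List the rows label by label, in any order within a label, and do the same with the columns. By the multinomial theorem there are at least $(N!/L^{2N})^2$ such pairs of lists. For each pair we apply the northwest corner rule. That is, we represent the rows by consecutive intervals whose lengths are their margins, do the same for the columns, and let $Y'_{ij}$ be the length of the overlap of row $i$ and column $j$. Then $Y'=Y^T(b)\ge0$, where $T$ is a staircase of $k$ cells running from one corner of the reordered matrix to the opposite corner.

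To estimate the cost of $Y'$, lay out a third sequence of intervals with lengths $Y(A,B)$. The boundaries between labels in the row and column layouts are within $L^2$ of those in the third. So all three layouts carry the same label outside a set of length $CL^4$. The total length is at most $N$, and therefore
\[
\ip r{Y'}\le\ip rY+CN+CL^4a\le V(b)+CN .
\]

It remains to count the distinct trees. An interval of length at most $1$ touches at most $a+2$ consecutive intervals of length at least $1/a$. So the degrees of $T$ are at most $a+2$. The two lists can be read off from the sequence of cells in the staircase, and consecutive cells are edges of $T$ with a common vertex. Hence one tree arises from at most $2N(2a+4)^{2N}$ pairs of lists. We have therefore found at least $N^{2N}a^{-CN}$ trees.
\end{proof}

\begin{lemma}\label{lem:Z}
We have $Z\ge a^{-CN}$.
\end{lemma}

\begin{proof}
The argument has four steps. Put $\delta=1/a$, $\theta=1-3\delta$ and $\Phi=e^{-V}$.

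\medskip
\emph{Step 1.} For $W\in\B_N$ we have $\sum_T\prod_{e\in T}W_e\le1$. Indeed, once a root is fixed, a tree is determined by the edge that each other vertex chooses towards the root, and the weights at each vertex sum to one. Next, direct integration gives
\[
z\,g_e(z)=\alpha\int_0^zg_e(x)\,e^{-r_e(z-x)}\,dx .
\]
Fix $T$. Apply this identity with $z=W_e$ for each $e\in T$, calling the new variable $X_e$, and set $X_e=W_e$ for $e\notin T$. Then $W-X=Y^T(\one-m(X))$, and $X$ ranges over all nonnegative matrices for which this difference is nonnegative. Summing over $T$, we obtain
\begin{equation}\label{eq:Z1}
Z\ge\sum_T\int_{\B_N}\prod_{e\in T}W_e\prod_eg_e(W_e)\,dW=\alpha^k\,\E\,\Theta(\one-m(X)).
\end{equation}

\medskip
\emph{Step 2.} We have $\theta g_e(\theta x)\ge\theta^\alpha g_e(x)$. So we may replace $X$ by $\theta X$ in \eqref{eq:Z1} at the price of a factor $\theta^{aN}\ge e^{-CN}$. Let $b_0=(1-\delta)\one$. If $V(b_0-\theta m(X))$ is finite, then the margins of $\one-\theta m(X)$ lie in $[\delta,1]$. Moreover, adding $\delta\overline W$ to an optimal matrix shows that
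\[
V(\one-\theta m(X))\le V(b_0-\theta m(X))+N .
\]
Since $\alpha\ge1/N$, Lemma \ref{lem:trees} now gives
\begin{equation}\label{eq:Z2}
Z\ge a^{-CN}\,\E\,\Phi(b_0-\theta m(X)).
\end{equation}

\medskip
\emph{Step 3.} We bound this expectation by a Laplace transform, in the spirit of the capacity bounds of \cite{G,BLP}. Write $X_e=B_eE_e/r_e$, where the $B_e$ are $\mathrm{Beta}(\alpha,1-\alpha)$, the $E_e$ are standard exponential, and all are independent. (If $\alpha=1$ then $B_e=1$.) Let
\[
\Psi(b)=\E\big[\Phi(b-\theta m(X))\mid B\big].
\]
Since $V$ is convex, $\Psi$ is log-concave, by Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Pr}. It is at most $1$, vanishes outside $[0,\infty)^k$, and is positive near $b_0$. Hence there is $w^0$ with $\Psi(b)\le\Psi(b_0)e^{\ip{w^0}{b-b_0}}$ for all $b$. Put $w=w^0+\one$ and $\widehat\Psi(w)=\int\Psi(b)e^{-\ip wb}\,db$. Integrating over $[0,\infty)^k$, we get
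\begin{equation}\label{eq:cap}
\widehat\Psi(w)\le e^{k}\,e^{-\ip w{b_0}}\,\Psi(b_0)<\infty .
\end{equation}

By Tonelli's theorem, $\widehat\Psi(w)=\widehat\Phi(w)\,\E[e^{-\theta\ip w{m(X)}}\mid B]$, so $0<\widehat\Phi(w)<\infty$. Adding a unit mass at $e$ increases $V$ by at most $r_e$. Translating $b$ accordingly gives $\widehat\Phi(w)\ge e^{-r_e-w_e}\widehat\Phi(w)$. Thus $w$ lies in
\[
\Omega=\{w:\ r_e+w_e\ge0\text{ for all }e\},
\qquad\text{and}\qquad
\widehat\Psi(w)=\widehat\Phi(w)\prod_e\Big(1+\frac{\theta B_ew_e}{r_e}\Big)^{-1}.
\]

To bound $\widehat\Phi(w)$, consider the set of $b$ whose margins all lie in $[0,2\delta]$. It is symmetric about $\delta\one$, and $V\le2C_0N$ on it. Its volume is at least $(2\delta)^k/k$, because a sum of $k$ independent uniform variables on $[-\delta,\delta]$ has a symmetric unimodal density on $[-k\delta,k\delta]$. Jensen's inequality on this set gives $\widehat\Phi(w)\ge a^{-CN}e^{-\delta\ip w\one}$. Together with \eqref{eq:cap}, this yields
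\begin{equation}\label{eq:Z3}
\Psi(b_0)\ge a^{-CN}\exp\Big(-\sup_\Omega\Lambda\Big),\qquad
\Lambda(w)=\sum_e\log\Big(1+\frac{\theta B_ew_e}{r_e}\Big)-(1-2\delta)\ip w\one .
\end{equation}

\medskip
\emph{Step 4.} Fix $w\in\Omega$. We have $\E B_e/r_e=\overline W_e$ and $\sum_e\overline W_ew_e=\ip w\one$. All factors in $e^{\Lambda(w)}$ are positive, so independence and $1+x\le e^x$ give
\[
\E\,e^{\Lambda(w)}\le e^{(\theta-1+2\delta)\ip w\one}=\exp\Big(-\delta\sum_iu_i-\delta\sum_jv_j\Big).
\]
Nothing here changes if a constant is moved from $v$ to $u$. So we may replace the normalization $v_N=0$ by $\min_jv_j=0$, and then $u_i\ge-C_0a$ on $\Omega$. Rounding every $u_i$ and $v_j$ up to an integer keeps $w$ in $\Omega$ and lowers $\Lambda$ by at most $2N$. Summing over the integer points,
\[
\E\exp\Big(\sup_\Omega\Lambda\Big)\le e^{2N}\Big(\sum_{u\in\mathbb Z,\ u\ge-C_0a}e^{-u/a}\Big)^{2N}\le a^{CN}.
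\]
By Jensen's inequality $\E\exp(-\sup_\Omega\Lambda)\ge a^{-CN}$. The lemma follows from \eqref{eq:Z2} and \eqref{eq:Z3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
Let $X''$ have independent gamma entries with shape $\alpha''$ and rates $r_e$. The characteristic function of $m(X'')$ has modulus
\[
\prod_e\Big(1+\frac{w_e^2}{r_e^2}\Big)^{-\alpha''/2}\le\prod_e\Big(1+\frac{w_e^2}{C_0^2a^2}\Big)^{-k/N^2}.
\]
By symmetry, each edge lies in a fraction $k/N^2$ of the spanning trees. So the right side is the geometric mean, over all $T$, of $\prod_{e\in T}(1+w_e^2/(C_0a)^2)^{-1}$. Each of these functions has integral $(\pi C_0a)^k$. By H\"older's inequality and Fourier inversion, the density $f$ of $m(X'')$ is at most $(C_0a)^k$ almost everywhere.

Let $W'_e=\beta_eW_e$, where the $\beta_e$ are i.i.d.\ $\mathrm{Beta}(\alpha',\alpha'')$ and independent of $W$. Then $\E\sum_e(W_e-W_e')=N\alpha''/\alpha\le4N/a$. Write $g'_e$ and $g''_e$ for the densities of $X'_e$ and $X''_e$. The product of $g_e(z)$ and the density of $\beta_ez$ at $x$ equals $g'_e(x)g''_e(z-x)$. Hence, for almost every matrix $x$, the density of $W'$ at $x$ is
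\[
\frac1Z\prod_eg_e'(x_e)\int_{\B_N}\prod_eg''_e(W_e-x_e)\,dW=\frac{f(\one-m(x))}{Z}\prod_eg'_e(x_e).
\]
By Lemma \ref{lem:Z}, the ratio on the right is at most $a^{CN}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We drop the subscript $N$ from $a$, $\alpha$ and $\ell$, and condition on the samples unless we say otherwise. Set
\[
t=(\log a)\min(\log a,\ \ell^{-1/2}).
\]
Then $t/\log a\to\infty$, $t\le\log^2a$ and $e^{t\ell}=a^{o(1)}$. By Theorem \ref{thm:compare} and Markov's inequality, for any real function $U$ of a matrix,
\begin{equation}\label{eq:chernoff}
\log\E\,e^{tU(X')}\le tN(\gamma+o(1))\quad\text{implies}\quad \frac1NU(W')\le\gamma+o(1)\ \text{ in probability}.
\end{equation}
We will also use that $\frac1N\sum_e(W_e-W'_e)\to0$ in probability.

\medskip
\emph{Step 1: convergence of $M_N$.} Let $f$ be continuous on $\X\times\Y$ and vanish on $\{D\le\tau\}$ for some $\tau>0$. Write $f_{ij}=f(x_i,y_j)$. By Lemma \ref{lem:center}, for large $N$ we have $r_e\ge a\tau/(2\varepsilon)$ whenever $f_e\neq0$. The moment generating function of the gamma distribution gives
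\[
\log\E\exp\Big(\pm t\sum_ef_e(X'_e-\E X'_e)\Big)\le\sum_e\frac{\alpha t^2f_e^2}{r_e^2}=O(t^2N/a)=o(tN).
\]
Since $\E X'=(\alpha'/\alpha)\overline W$ and $\alpha'/\alpha\to1$, it follows from \eqref{eq:chernoff} and Lemma \ref{lem:center} that $\int f\,dM_N\to\int f\,dR_\varepsilon$ in probability.

Every subsequence has a further subsequence along which this holds almost surely for a countable dense family of such $f$. Every limit point of $M_N$ along it is a coupling of $P_0$ and $P_1$ that equals $(\varepsilon/D)P$ on $\{D>0\}$. Such a coupling has the form \eqref{eq:form}, so it is $R_\varepsilon$. Thus $M_N\to R_\varepsilon$ in probability.

\medskip
\emph{Step 2: away from $\{D=0\}$ the entries are small.} We claim that for each fixed $\tau>0$,
\begin{equation}\label{eq:far}
\frac1N\sum_{e:\,D_e>\tau}W_e\,1\{W_e>\ell\}\to0\quad\text{in probability}.
\end{equation}
Each term is at most $2W'_e1\{W'_e>\ell/2\}+2(W_e-W'_e)$. For the edges in the sum, $r_e\ge a\tau/\varepsilon\ge2t$ when $N$ is large. Hence
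\[
\E\,e^{tX'_e1\{X'_e>\ell/2\}}-1\le\frac{2t}{\ell}\,\E\big[(X'_e)^2e^{tX'_e}\big]\le\frac{Ct\alpha}{\ell\,r_e^2}.
\]
The sum of these bounds is $O(tN/(a\ell))=o(tN)$. So \eqref{eq:far} follows from \eqref{eq:chernoff}.

\medskip
\emph{Step 3: near $\{D=0\}$ the small entries carry little mass.} We claim that for every $\gamma>0$, under the joint law of the samples and $W$,
\begin{equation}\label{eq:near}
\lim_{\tau\to0}\ \limsup_{N\to\infty}\ \PP\Big(\frac1N\sum_{e:\,D_e\le\tau}W_e\,1\{W_e\le\ell\}>\gamma\Big)=0 .
\end{equation}
For $d\le2$ this follows from Step 1 and Lemma \ref{lem:center}, because $R_\varepsilon\{D\le2\tau\}\to s(\varepsilon)=0$. Let $d\ge3$.

Take a grid of mesh $N^{-1/d}$ in $\rr^d$ and an integer $K$. Call a sample point \emph{crowded} if its cube contains more than $K$ points of the same sample. The expected fraction of crowded points tends to zero as $K\to\infty$, uniformly in $N$. To see this, note that the cubes with $P_0$-mass above $\sqrt K/N$ have total volume at most $K^{-1/2}$. Their total mass is small by absolute continuity. A point in any other cube is crowded with probability at most $K^{-1/2}$, by Markov's inequality. The same applies to $P_1$.

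Each row and column of $W$ has mass one, so the crowded ones contribute to \eqref{eq:near} at most their number divided by $N$. Let $\mathcal E$ be the set of edges with no crowded endpoint. Lemma \ref{lem:cover}, applied to the discrete potentials, gives
\begin{equation}\label{eq:count}
\#\{e\in\mathcal E:D_e\le\sigma\}\le CK^2N^2\sigma^{d/2},\qquad N^{-2/d}\le\sigma\le1 .
\end{equation}
We divide the edges of $\mathcal E$ with $D_e\le\tau\le1$ into three classes.

The first class consists of those with $D_e\le N^{-2/d}$. There are at most $CK^2N$ of them. They contribute at most $CK^2\ell\to0$ to \eqref{eq:near}.

The second class consists of those with $D_e>N^{-2/d}$ and $r_e\ge2t$. For these, $\log\E e^{tX'_e}\le2t\alpha/r_e=2t\overline W_e$. Summing \eqref{eq:count} over dyadic ranges of $D_e$ and using $d\ge3$, we find that over this class
\[
\sum\overline W_e=\sum\frac{\varepsilon}{ND_e}\le CK^2N\tau^{d/2-1}.
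\]

The third class consists of those with $N^{-2/d}<D_e<2\varepsilon t/a$. By \eqref{eq:count} there are at most $CK^2N^2(t/a)^{d/2}$ of them. Whatever the rate $r_e$, we have $xg'_e(x)=(r_ex)^{\alpha'}e^{-r_ex}/\Gamma(\alpha')\le2\alpha$. Therefore
\[
\E\,e^{tX'_e1\{X'_e\le\ell\}}-1\le2\alpha t\,e^{t\ell}.
\]
The sum over the class is at most $tN\,a^{1-d/2+o(1)}=o(tN)$.

Now apply \eqref{eq:chernoff} to the sum of $X_e'1\{X_e'\le\ell\}$ over the last two classes, and use
\[
W_e1\{W_e\le\ell\}\le W'_e1\{W'_e\le\ell\}+(W_e-W'_e).
\]
We find that $\mathcal E$ contributes at most $CK^2\tau^{d/2-1}+o(1)$ in probability. Letting $\tau\to0$ and then $K\to\infty$ proves \eqref{eq:near}.

\medskip
\emph{Step 4: conclusion.} Let $M_{N,\tau}$ be the part of $M_N$ on the edges with $D_e>\tau$. The total variation of $M_N^{\le\ell}-M_{N,\tau}$ is at most the sum of the two masses in \eqref{eq:far} and \eqref{eq:near}. If $R_\varepsilon\{D=\tau\}=0$, then by Step 1 and Lemma \ref{lem:center}, $M_{N,\tau}$ converges to the restriction of $R_\varepsilon$ to $\{D>\tau\}$. As $\tau\to0$ through such values, this restriction increases to $(\varepsilon/D)P$. Hence $M_N^{\le\ell}\to(\varepsilon/D)P$, and by subtraction $M_N^{>\ell}\to S_\varepsilon$. \qed

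\section{Dimension-free bounds and the critical noise}\label{sec:highdim}

We return to the cost \eqref{eq:cost} and let $n$ grow. Let $F_0$ and $F_1$ be distribution functions that have bounded densities with compact support in $(0,\infty)$. Let $\xi_1,\xi_2,\dots$ and $\eta_1,\eta_2,\dots$ be independent samples from $F_0$ and $F_1$. We denote by $P_0^n$ and $P_1^n$ the laws on $\Delta_n$ of $(\xi_1,\dots,\xi_n)$ and $(\eta_1,\dots,\eta_n)$, each divided by its sum. Let $s_n(\varepsilon)$ be the condensed fraction for this pair, and put $\kappa(u)=F_1^{-1}(u)/F_0^{-1}(u)$.

\begin{thm}\label{thm:highdim}
There is a constant $C$, depending only on $F_0$ and $F_1$, such that $s_n(\varepsilon)\ge1-C\varepsilon$ for all $n\ge4$. Moreover,
\begin{equation}\label{eq:limitcost}
\lim_{n\to\infty}\cost(P_0^n,P_1^n)=\log\int_0^1\kappa(u)\,du-\int_0^1\log\kappa(u)\,du,
\end{equation}
and for every $\varepsilon>0$,
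\[
\lim_{n\to\infty}s_n(\varepsilon)=\Big(1-\frac{\varepsilon}{\varepsilon_c}\Big)_+,\qquad
\varepsilon_c=\log\frac{\E[\eta_1]\,\E[1/\xi_1]}{\int_0^1\kappa(u)\,du}>0 .
\]
\end{thm}

Write $P=P_0^n\otimes P_1^n$, and regard the function $D$ of Proposition \ref{prop:solution} as a function of $(\xi,\eta)$. The proof rests on a version of Lemma \ref{lem:cover} that is uniform in the dimension.

\begin{lemma}\label{lem:smallball}
For all $\tau>0$ we have $P\{D\le\tau\}\le(C\tau)^{(n-1)/2}$, where $C$ depends only on $F_0$ and $F_1$.
\end{lemma}

\begin{proof}
Put $z_i=\log(\eta_i/\xi_i)$ and $\zeta_i=\log(\eta_i\xi_i)$. All these variables lie in a fixed bounded interval, and their joint density is at most $C^n$. The cost equals
\[
\tilde h(z)=\log\Big(\frac1n\sum_ie^{z_i}\Big)-\frac1n\sum_iz_i .
\]
The second derivative of $\tilde h$ in a direction $v$ is the variance of $v$ under weights that are at least $1/(Cn)$. It is therefore at least $|v^\perp|^2/(Cn)$, where $v^\perp$ is the component of $v$ orthogonal to $(1,\dots,1)$.

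Take two points $(\zeta,z)$ and $(\zeta,z')$ of $\{D\le\tau\}$ with the same $\zeta$. Exchanging their $\eta$-components gives two points where $D\ge0$ and the cost is $\tilde h((z+z')/2)$. The potentials cancel, and we get
\[
2\tau\ge\tilde h(z)+\tilde h(z')-2\tilde h\Big(\frac{z+z'}2\Big)\ge\frac{|(z-z')^\perp|^2}{Cn}.
\]
So, for fixed $\zeta$, the vector $z$ is confined to a cylinder of height $C\sqrt n$ over an $(n-1)$-dimensional ball of radius $C\sqrt{n\tau}$. This cylinder has volume at most $(C\tau)^{(n-1)/2}$. Multiplying by the bound on the density and integrating over $\zeta$ only changes $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:highdim}]
For $n\ge4$, Lemma \ref{lem:smallball} gives $P\{D\le\tau\}\le(C\tau)^{3/2}$. So the variables $1/D$ are uniformly integrable in $n$ and $\varepsilon$. In particular $1-s_n(\varepsilon)=\varepsilon\int D^{-1}dP\le C\varepsilon$.

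Next we prove \eqref{eq:limitcost}. The cost is bounded uniformly in $n$, and any coupling of $P_0^n$ and $P_1^n$ lifts to a coupling of the vectors $\xi$ and $\eta$. By the rearrangement inequality, $\sum\eta_i/\xi_i\ge\sum\eta_{(i)}/\xi_{(i)}$, where both samples are put in increasing order. The right side divided by $n$ converges in probability to $\int\kappa$, whatever the coupling, since the empirical quantile functions converge. The expectation of $\frac1n\sum\log(\eta_i/\xi_i)$ is always $\int\log\kappa$. This gives the lower bound. The coupling $\eta_i=F_1^{-1}(F_0(\xi_i))$ gives the upper bound.

Let $\bar c_n=\int c\,dP$ and $\gamma_n=\bar c_n-\cost(P_0^n,P_1^n)$. By \eqref{eq:limitcost} and the law of large numbers, $\gamma_n\to\varepsilon_c$. This limit is positive by Chebyshev's integral inequality, because $F_1^{-1}$ and $1/F_0^{-1}$ are strictly monotone in opposite directions.

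Fix $\varepsilon$ and let $\mu_n=\int D\,dP$. This sequence is bounded by Proposition \ref{prop:solution}(ii). Jensen's inequality and $\int(\varepsilon/D)\,dP\le1$ give $\mu_n\ge\varepsilon$, and \eqref{eq:gap} gives $\mu_n\ge\gamma_n$.

Changing one $\xi_i$ or $\eta_i$ changes $c$ by $O(1/n)$. By Proposition \ref{prop:solution}(ii) the same is true of $D$. So the variance of $D$ under $P$ is $O(1/n)$, by the Efron--Stein inequality. With uniform integrability we obtain $\int|1/D-1/\mu_n|\,dP\to0$. Consequently
\begin{equation}\label{eq:sn}
s_n=1-\varepsilon/\mu_n+o(1),
\end{equation}
and $(\varepsilon/D)P$ is within $o(1)$ of $(1-s_n)P$ in total variation.

The marginals of the condensate are therefore within $o(1)$ of $s_nP_0^n$ and $s_nP_1^n$. The condensate is optimal for its marginals, and for a bounded cost the optimal value is Lipschitz in total variation. So its cost is $s_n\cost(P_0^n,P_1^n)+o(1)$. Computing $\int c\,dR_\varepsilon$ in this way and also by \eqref{eq:gap}, we get
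\[
(1-s_n)\bar c_n+s_n\cost(P_0^n,P_1^n)+o(1)=\bar c_n-\mu_n+\varepsilon .
\]
That is, $\mu_n-\varepsilon=s_n\gamma_n+o(1)$. Together with \eqref{eq:sn} this gives $(\mu_n-\varepsilon)(\mu_n-\gamma_n)\to0$. Both factors are nonnegative, so $\mu_n\to\max(\varepsilon,\varepsilon_c)$. The limit of $s_n$ now follows from \eqref{eq:sn}.
\end{proof}

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
Let $(x,y)$ and $(x',y')$ lie in $\{D\le\tau\}$. Put $u=(y'-y)+(x'-x)$ and $v=(y'-y)-(x'-x)$. Since $D(x,y')$ and $D(x',y)$ are nonnegative,
\[
2\tau\ge c(x,y)+c(x',y')-c(x,y')-c(x',y)=-\ip{x'-x}{G(y'-y)}=\tfrac14\big(\ip v{Gv}-\ip u{Gu}\big).
\]
Here $G$ is an average of Hessians of $h$ at points of $Q-Q$. Hence $|v|^2\le C(|u|^2+\tau)$. Sort the points of $\{D\le\tau\}$ by the cube of side $\sqrt\tau$ that contains $x+y$. This gives at most $C\tau^{-d/2}$ sets of diameter at most $C\sqrt\tau$. Each of them meets at most $C(\sqrt\tau/\rho)^{2d}$ cubes of the grid.
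\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:solution} and Lemma \ref{lem:center}]
The minimizer $\overline W$ has positive entries, and Lagrange multipliers give its form. If $\varphi_i-\varphi_{i'}>\max_j(c_{ij}-c_{i'j})$, then $D_{ij}<D_{i'j}$ for all $j$. This is impossible because rows $i$ and $i'$ have the same sum. So the bounds on the differences of $\varphi$ and $\psi$ hold, and the oscillation of $D_{ij}$ is at most $3\omega$. The harmonic mean of the $D_{ij}$ is $\varepsilon$, so $|D_{ij}-\varepsilon|\le3\omega$.

Almost surely the empirical measures of the two samples converge to $P_0$ and $P_1$, and the samples are dense in $\X$ and $\Y$. Fix such a realization and normalize $\varphi_1=0$. The discrete potentials extend to uniformly bounded and uniformly Lipschitz functions on $Q$. So any subsequence has a further subsequence along which they converge uniformly to some $\varphi,\psi$, and the discrete couplings converge to some $R\in\Pi(P_0,P_1)$. The limit $D$ is nonnegative on $\X\times\Y$, and (ii) holds. The discrete coupling has density $\varepsilon/D_{ij}$ with respect to the product of the empirical measures. Hence $R=(\varepsilon/D)P$ on $\{D>0\}$. By Lemma \ref{lem:cover}, $P\{D=0\}=0$. Thus $R$ has the form \eqref{eq:form}.

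Now let $R$ be any coupling of that form. Then $\log D$ is $P$-integrable, since $D$ is bounded and $1/D$ is integrable. For an arbitrary coupling with Lebesgue decomposition $\rho P+S$, the objective in \eqref{eq:var} equals
\[
\int\varphi\,dP_0+\int\psi\,dP_1+\int(D\rho-\varepsilon\log\rho)\,dP+\int D\,dS .
\]
So the minimizers are exactly the couplings with $\rho=\varepsilon/D$ and $S\{D>0\}=0$. For all of them $S$ has the same marginals, and these are absolutely continuous.

Consider the locally Lipschitz function $\psi^c(x)=\min_{y\in\Y}(c(x,y)-\psi(y))$. If $D(x,y)=0$, then $y$ attains this minimum. If moreover $\psi^c$ is differentiable at $x$, then $\nabla\psi^c(x)=-\nabla h(y-x)$, which determines $y$. Therefore $S$ is induced by a map and is unique. A coupling of its marginals is optimal exactly when it is carried by $\{D=0\}$, which proves (i).

Finally, $R_\varepsilon$ determines $D$ almost everywhere under $P$, and hence everywhere on $\X\times\Y$ by continuity. So the limits $R$ and $D$ above depend neither on the subsequence nor on the realization.
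\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:endpoint}]
The exponential factor in \eqref{eq:ensemble} is positive and continuous, so it suffices to treat $\lambda=0$. Let $F$ be a proper face of $\B_N$. Suppose that $z$ entries vanish identically on $F$, and that the graph of the other entries has $\nu$ components. Then $F$ has dimension $N^2-z-2N+\nu$, and so it has codimension $z+1-\nu$. Each component has as many rows as columns, which gives $z\ge(\nu-1)(2N-\nu)$. Put $\varrho(F)=\alpha z-(\nu-1)$. At a vertex, $\nu=N$ and $\varrho=(N-1)(N\alpha-1)$. On every other proper face, $\nu<N$ and $z\ge1$, so $\varrho>0$ for all $\alpha\ge1/N$.

Subdivide $\B_N$ barycentrically. A simplex of the subdivision corresponds to a flag $F_0\subset\dots\subset F_M=\B_N$, where $M=(N-1)^2$. Parametrize it by $\rho\in[0,1]^M$, where $\rho_0\cdots\rho_l$ is the total barycentric weight of $F_{l+1},\dots,F_M$. Each entry $W_e$ is comparable to the product of those $\rho_l$ for which $W_e$ vanishes on $F_l$. The Jacobian is a constant times $\prod_l\rho_l^{M-l-1}$. Thus $\prod_eW_e^{\alpha-1}\,dW$ is comparable, uniformly in $\alpha$, to
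\[
\prod_{l<M}\rho_l^{\varrho(F_l)-1}\,d\rho_l .
\]
This is integrable exactly when $\alpha>1/N$. As $\alpha\downarrow1/N$, we have $\rho_0\to0$ in probability, so $W$ approaches the set of vertices. By symmetry all vertices receive the same mass.
\end{proof}

\end{document}
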